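# Oracle-Efficient Outlier Enumeration with Adaptively Censored Closed Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnani, Sesia and Solari showed that an adaptive rank test detects outliers with the local power of an oracle, provided the outlier density is estimated consistently. We extend this result from detecting outliers to counting them, and we replace the consistency assumption with explicit conditions. We first find the exact asymptotic power envelope of all valid lower confidence bounds on the number of outliers. Closed testing attains it with censored scores, and can miss it by a polynomial factor with the locally most powerful rank test. We then construct a single data-driven rank procedure that is valid in finite samples and attains the envelope at a fixed confidence level, with no loss in rate or constant. It needs no shape constraint, and it applies when the outlier proportion is of larger order than $N^{-1/2}$, where $N$ is the sample size. The density must either be smoother than the order of its zeros or vanish, under mild regularity, on an interval. The thresholds on smoothness and on the outlier proportion are both sharp.

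## 1 Introduction

### 1.1 Background and Motivation

A test sample may contain many outliers even when none can be identified individually. Magnani, Sesia and Solari (2023), henceforth MSS, address this situation by comparing test scores with calibration scores through rank tests. Closed testing then turns these tests into lower confidence bounds on the number of outliers.

Their main optimality result is Theorem 2 with Corollary 1, in the numbering of the May 2026 version. It concerns an outlier proportion of order $N^{-1/2}$ and an unknown outlier density $g$. If an estimate $\hat g$ computed from the pooled scores is consistent, then the rank test built on $\hat g$ has the same limiting power as the oracle test of Shiraishi (1985).

This leaves two questions. First, the result covers only the claim that at least one outlier is present. MSS ask in their discussion whether optimality of local tests carries over to closed testing. Second, consistency is needed under the null hypothesis, where the law of the data does not involve $g$. For a given inlier law, an estimator can therefore satisfy the assumption for at most one continuous $g$. The verification in their Appendix A2.5 relies on results for a fixed positive outlier proportion.

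### 1.2 Contributions and Outline

We make four contributions.

1. We determine how many outliers an oracle can certify with a given probability, among all valid procedures (Theorem 1). Shiraishi's power function is one endpoint of the formula. The question of MSS has a negative answer (Proposition 2).
2. Under the hypotheses of their Theorem 2, censoring $\hat g$ attains the oracle power for certifying any given fraction of the outliers (Theorem 2).
3. Our main result, Theorem 3, removes the consistency assumption. An explicit procedure matches the oracle without knowing the inlier law, the outlier law or the outlier proportion. For smooth densities it does so in all score intervals at once (Corollary 1).
4. No valid procedure can do this beyond our thresholds on smoothness and outlier proportion (Theorem 4).

Section 2 presents the method and these results. Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the Appendices.

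### 1.3 Related Work

Goeman and Solari (2011) derived simultaneous confidence bounds from closed testing, and Goeman, Hemerik and Solari (2021) showed that admissible bounds must have this form. Gazin, Blanchard and Roquain (2024) and Song, Jin and Candès (2026) give simultaneous bounds for conformal $p$-values. Gao and Roquain (2026) study optimal estimation of the inlier proportion for false discovery rate control.

When the inlier law is known, lower confidence bounds on a mixing proportion were developed by Meinshausen and Rice (2006), Cai, Jin and Low (2007), and Patra and Sen (2016). The closest adaptivity result is that of Armstrong (2015). He attains the Hölder rates for exponents at most one, up to a constant and an iterated logarithm, and proves the logarithm necessary in a regression analogue. For densities vanishing on an interval, Nguyen and Matias (2014) compute the optimal estimation variance and conjecture that no estimator attains it throughout their model. We are not aware of an earlier confidence bound that adaptively attains the exact oracle power for counting.

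Several of our ingredients are classical. Censored likelihood ratios are due to Huber (1965). Rieder (1981) showed that truncated rank scores are maximin under contamination of order $N^{-1/2}$, and the local case of our envelope is a relative of his result. Least favorable pairs are used for confidence intervals by Donoho (1994) and Armstrong and Kolesár (2018). Learning from an unordered pool comes from Marandon et al. (2024) and MSS, and our choice of resolution follows Lepski (1991).

For detection, the obstruction to adapting at the $N^{-1/2}$ scale is known (Janssen, 2000). Ducharme and Ledwina (2003) obtain adaptive two-sample tests under a different notion of efficiency.

## 2 Methodology

Section 2.1 states the problem, and Section 2.2 describes a family of valid procedures. Section 2.3 identifies the oracle. Sections 2.4 and 2.5 show how to match it, and Section 2.6 shows when this is impossible.

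### 2.1 Setup and Problem Statement

We observe calibration scores $X_1,\dots,X_m$ and test scores $Y_1,\dots,Y_n$. Let $I_0\subseteq[n]$ index the inliers and $I_1=[n]\setminus I_0$ the outliers. Fix $\alpha\in(0,1/2]$ and put $z=\Phi^{-1}(1-\alpha)$.

A procedure $d$ is *valid* if
$$
\mathbb P\big[d(S)\le|I_1\cap S|\text{ for all }S\subseteq[n]\big]\ge1-\alpha
$$
for every $I_0$, whenever the scores are independent and the calibration and inlier scores share a continuous law. An oracle may tailor $d$ to the true distributions, but $d$ must remain valid. We measure performance by the *shortfall*
$$
L(S)=|I_1\cap S|-d(S),\qquad L=L([n]).
$$

Power is evaluated in the mixture model of MSS. Calibration scores and inliers have a continuous distribution function $F$. Each test point is independently an outlier with probability $\theta$, and outliers have distribution function $G(F)$, where $G$ has density $g$ on $[0,1]$. We let $N=m+n\to\infty$ with $n/N\to\lambda\in(0,1)$. Unless stated otherwise, $F$, $g$ and $\theta$ may depend on $N$, with $\theta$ bounded away from one. Write
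$$
h=\theta\sqrt N,\qquad\gamma=n\theta g,\qquad n_0=n(1-\theta),\qquad\sigma^2=\frac{n_0(m+n_0)}{m}\asymp N .
$$
Integrals, variances and standard deviations of functions refer to the uniform law on $[0,1]$. The Lebesgue measure of a set $B$ is $|B|$.

### 2.2 Closed Testing with Weighted Permutation Tests

Our local tests give large weights to scores at which outliers are rare. They reject a set of test points when it carries too little weight compared with the calibration sample.

> **Algorithm 1: Closed testing with weights**
>
> 1. Set aside $m_1\ge0$ calibration scores as a *reference*. Pool the other $m'=m-m_1$ with the test scores, giving $N'=m'+n$ points.
> 2. From the reference and the unordered pool, compute a nonnegative function of the score. Its value at pooled point $i$ is the weight $v_i$.
> 3. Let $T$ be the total weight of the $m'$ pooled calibration points. For $K\subseteq[n]$, combine these points with the test points in $K$. Let $c_K$ be the $(1-\alpha)$-quantile of the total weight of a uniformly random $m'$-subset of the combined set. Reject $K$ if $T>c_K$.
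> 4. Output $d(S)=\min\{|S\setminus K|:K\text{ is not rejected}\}$.

**Proposition 1.** *Algorithm 1 is valid for every weighting rule. It suffices that the calibration and inlier scores be exchangeable given the outlier scores. Among sets $K$ of a given size, the set with the largest weights is the hardest to reject, so $d([n])$ requires at most $n$ permutation tests.*

### 2.3 The Oracle Power Function for Enumeration

Fix $r>0$, which will correspond to a target probability $\Phi(r-z)$. Consider a censoring level $\tau=\tau_N$ such that
$$
\frac{\operatorname{sd}(\gamma\wedge\tau)}{\sigma}\to r,\qquad\tau=o(N),\tag{1}
$$
and define
$$
\Delta=\int\gamma\wedge\tau .
$$
The requirement $\tau=o(N)$ is mild. It follows from the first part of (1) if $g$ is fixed, $\operatorname{ess\,inf}g=0$ and $h\to\infty$. It also holds for every $\tau\le\sup\gamma$ if $g$ is bounded and $\theta\to0$.

**Theorem 1.** *Assume (1).*

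*(i) Every valid procedure satisfies*
$$
\limsup_{N\to\infty}\mathbb P[L\le(1-\varepsilon)\Delta]\le\Phi(r-z)\quad\text{for all }\varepsilon>0 .
$$

*(ii) Algorithm 1 with $m_1=0$ and weight function $(\tau-\gamma\circ F)_+$ satisfies*
$$
\liminf_{N\to\infty}\mathbb P[L\le(1+\varepsilon)\Delta]\ge\Phi(r-z)\quad\text{for all }\varepsilon>0 .\tag{2}
$$

We call a valid procedure *$r$-efficient* if it satisfies (2). The choice $r=z$ targets the median shortfall.

The function $\gamma\wedge\tau$ is the intensity of the outliers that can pass for inliers. Up to an affine change, the optimal weights are the censored density $g\wedge\{\tau/(n\theta)\}$, whereas Shiraishi's test uses $g$ itself.

### 2.4 Plug-In Weights under Local Alternatives

We first keep the hypotheses of Theorem 2 of MSS. Let $R_1,\dots,R_N$ be the ranks of all the scores.

**Theorem 2.** *Let $g$ be fixed and continuous, and let $\theta=h/\sqrt N$ with $h>0$ fixed. Let $\hat g\ge0$ depend on the unordered scores, and possibly on independent side data. Suppose that, under $\theta=0$,*
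$$
\frac1N\sum_{i=1}^N\Big[\hat g\Big(\frac i{N+1}\Big)-g\Big(\frac i{N+1}\Big)\Big]^2\xrightarrow{\mathbb P}0 .\tag{3}
$$
*For $\min g<t\le\max g$, Algorithm 1 with $m_1=0$ and $v_i=\{t-\hat g(R_i/(N+1))\}_+$ is $r$-efficient, with*
$$
r=h\sqrt{\lambda(1-\lambda)}\,\operatorname{sd}(g\wedge t),\qquad\Delta=n\theta\int g\wedge t .
$$

Thus the procedure certifies a fraction $\int(g-t)_+$ of the outliers, to first order, with the best possible probability. As $t\uparrow\max g$, that probability tends to $\Phi\big(h\sqrt{\lambda(1-\lambda)\operatorname{Var}g}-z\big)$, the detection power in Corollary 1 of MSS.

### 2.5 Data-Driven Weights

We now dispense with assumption (3). A polynomial of degree less than $p$ on an interval is determined by its averages over $p$ equal subintervals. Let $\Lambda_p$ be the norm of this linear map, with supremum norms on both sides. Put
$$
p_j=\max\{p\le j:\Lambda_p\le j\}.
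$$
Since $\Lambda_1=1$, this is well defined, and $p_j$ increases to infinity. At *level* $j$, divide $[0,1)$ into $2^j$ equal blocks and each block into $p_j$ equal *cells*.

> **Algorithm 2: Data-driven weights**
>
> *Input:* a target $r>0$ and a tuning parameter $2\le\ell\le\sqrt N/2$.
>
> 1. Take $m_1=\lceil m/\ell\rceil$. For each pooled point, let $\hat U_i$ be the number of smaller reference scores divided by $m_1+1$.
> 2. For each level $j\ge1$ with $2^j\le\sqrt N$, put $\nu_j=j^2\ell^22^{j/2}/\sqrt N$. For each of its cells $B$, compute $H_B=\#\{i:\hat U_i\in B\}/(N'|B|)$. Let $b$ be the minimum of $H_B+\nu_j$ over all these levels and cells.
> 3. At level $j_0=\lceil\log_2\ell\rceil$, call a cell *low* if $H_B\le b+\nu_{j_0}$. Let $\hat A$ be the union of the low cells whose neighbors are all low. If $\hat A\ne\emptyset$, return $v_i=1\{\hat U_i\in\hat A\}$.
> 4. Otherwise, let $\hat q_j$ be, on each block of level $j$, the polynomial of degree less than $p_j$ with cell averages $H_B$. Let $\hat q$ be the first $\hat q_j$ such that $\|\hat q_j-\hat q_k\|_\infty\le4\nu_k$ at all levels $k\ge j$.
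> 5. Put $\hat\gamma_i=N'\{\hat q(\hat U_i)-\inf\hat q\}$, $\hat M=\max(N'b,m'+1)$ and $\hat\sigma^2=\hat M(\hat M-m')/m'$. Return $v_i=(\hat\tau-\hat\gamma_i)_+$, where $\hat\tau$ solves $\sum_i(\hat\tau-\hat\gamma_i)_+^2=r^2\hat\sigma^2\hat M$.

For $s>0$ and $\beta\ge1$, let $\mathcal G(s,\beta,C_0)$ be the class of densities on $[0,1]$ with
$$
\min g=0,\qquad\|g\|_{C^s}\le C_0,\qquad|\{g\le t\}|\le C_0t^{1/\beta}\ \text{ for all }t>0 .
$$
Here $C^s$ is the Hölder space with $\lceil s\rceil-1$ derivatives, and $\beta$ bounds the order of the zeros. The condition $\min g=0$ is the usual identifiability requirement. Without it, part of the outlier distribution is an exact copy of the inlier distribution.

Also define
$$
\omega(x)=\inf_{u\in\operatorname{supp}G}G([u-x,u+x]).
$$
By compactness, $\omega(x)>0$ for every $G$ and every $x>0$.

**Theorem 3.** *Run Algorithm 1 with the weights of Algorithm 2. Suppose that $\ell\to\infty$ and $\log h/\log\ell\to\infty$. In each of the following cases, a level $\tau$ satisfying (1) exists and the procedure is $r$-efficient.*

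*(a) The density $g=g_N$ belongs to $\mathcal G(s,\beta,C_0)$ for some fixed, unknown $s>\beta\ge1$ and $C_0$.*

*(b) The density $g$ is fixed, bounded, and positive almost everywhere on $\operatorname{supp}G$. This support has measure $1-a<1$, and $\omega(\ell^{-2})\ge h^{-1/2}$ for large $N$.*

*In case (b) the procedure attains the whole envelope at once:*
$$
\mathbb P\Big[L\le x\sigma\sqrt{(1-a)/a}\Big]\to\Phi(x-z)\quad\text{for every }x>0 .\tag{4}
$$

Case (a) holds uniformly over the class, since $g_N$ is an arbitrary sequence. It includes every density that is real-analytic on $[0,1]$ and has a zero. In case (b), the condition on $\omega$ is automatic if $\omega(x)$ is bounded below by a power of $x$ near zero.

The parameter $\ell$ may diverge arbitrarily slowly. Any prescribed range $\theta\ge h_N/\sqrt N$ with $h_N\to\infty$ is covered by $\ell=\log h_N$.

In case (a), optimality extends to subsets with no further price for multiplicity. For an interval $B\subseteq[0,1]$, let $S_B=\{j:F(Y_j)\in B\}$.

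**Corollary 1.** *In case (a), run the weighted tests at level $\alpha-\alpha/\ell$. Also reject any nonempty $K$ for which the two-sample Kolmogorov–Smirnov test against the pooled calibration points rejects at level $\alpha/\ell$. This procedure is valid and, for every $\varepsilon>0$,*
$$
\liminf\mathbb P\big[L(S_B)\le(|B|+\varepsilon)\Delta\text{ for all intervals }B\big]\ge\Phi(r-z).
$$
*Conversely, every valid procedure satisfies*
$$
\limsup\mathbb P\big[L(S_B)\le(|B|-\varepsilon)\Delta\text{ for some interval }B\big]\le\Phi(r-z).
$$

### 2.6 Limits of Adaptation

Neither $s>\beta$ nor $h\to\infty$ can be dropped from Theorem 3(a), even if $F$ and $\theta$ are known.

**Theorem 4.** *(i) Let $\beta\ge1$, $r>0$ and $h\to\infty$. There is $\varepsilon>0$ such that, for each $\eta>0$ and some $C_0$, every valid procedure satisfies*
$$
\limsup\mathbb P[L\le(1+\varepsilon)\Delta]\le\alpha+\eta
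$$
*along some sequence $g_N\in\mathcal G(\beta,\beta,C_0)$.*

*(ii) Let $h$ be fixed and $g_k(u)=1+\cos(2\pi ku)$. For every integer $k_0\ge1$, every valid procedure satisfies*
$$
\limsup\min_{1\le k\le k_0}\mathbb P_{g_k}[d([n])>0]\le\alpha+\big(e^{\lambda h^2/2}/k_0\big)^{1/2}.
$$

Since $\Phi(r-z)>\alpha$, part (i) rules out efficiency over all the classes $\mathcal G(s,\beta,C_0)$ when $s\le\beta$. Part (ii) is an instance of the phenomenon studied by Janssen (2000). It shows that no single test achieves the conclusion of Corollary 1 of MSS for all analytic densities.

## 3 Analytical Demonstrations

The following densities are all covered by Theorem 3. The first three entries come from solving $\int(\tau-\gamma)_+^2\sim r^2\sigma^2$ and using $\Delta\sim\tau$, as in (A6) below. The last comes from case (b).

| Outlier density $g(u)$ | Description | Optimal shortfall $\Delta$, to first order |
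|---|---|---|
| $2u$ | maximum of two inliers | $(6n\theta r^2\sigma^2)^{1/3}$ |
| $6u(1-u)$ | under-dispersed | $(9n\theta r^2\sigma^2)^{1/3}$ |
| $12(u-\tfrac12)^2$ | over-dispersed | $(12n\theta)^{1/5}(15r^2\sigma^2/16)^{2/5}$ |
| $1\{u\ge a\}/(1-a)$ | restricted support | $r\sigma\sqrt{(1-a)/a}$ |

For $g(u)=2u$, the locally most powerful rank test is the Wilcoxon–Mann–Whitney (WMW) test. Its closure is far from optimal.

**Proposition 2.** *Let $g(u)=2u$, and use closed testing with WMW local tests.*

*(i) For every fixed $h>0$, $\limsup\mathbb P[d([n])>n\theta/3]\le\alpha$.*

*(ii) For every fixed $\theta\in(0,1)$, there is $c>0$ such that $\mathbb P[L\ge cN]\to1$.*

In the setting of (i), censored weights certify any fixed fraction below one with limiting probability tending to one as $h$ grows. In the setting of (ii), our data-driven procedure attains a shortfall of order $N^{2/3}$ with the optimal constant.

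## 4 Discussion

Validity holds in finite samples, but our optimality results are asymptotic. We have not tuned the constants of Algorithm 2 or tested it numerically. The power analysis assumes independent scores, as does Theorem 2 of MSS. In case (a), the target probability must be chosen in advance through $r$, as it is for the oracle of Theorem 1.

Theorem 3 does not cover Gaussian shifts or densities that vanish like a noninteger power at an endpoint, although Theorem 1 gives their envelope. Theorem 4 suggests that exact adaptation to such densities needs structure beyond Hölder smoothness. It also remains open how much simultaneous inference over intervals costs in case (b).

## A1 Preliminary Lemmas

By the probability integral transform, we take $F$ uniform and write $U_i$ for the pooled scores. Constants $c,C$ do not depend on $N$, and "w.h.p." means with probability tending to one. Step 4 of Algorithm 1 gives
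$$
L(S)=\max\{|K\cap S|:K\text{ not rejected}\}-|I_0\cap S| .\tag{A1}
$$

We use Hájek's finite-population central limit theorem in the following form (Li and Ding, 2017, Theorem 1). Consider the sum of a simple random sample from a population with values in $[0,v_*]$, and let $\mu$ and $\varsigma$ be its mean and standard deviation. If $v_*/\varsigma\to0$, the standardized sum converges in law to $N(0,1)$.

Consequently, for each $\eta>0$ there are $\alpha'<\alpha$ and $C_\eta$ such that the $(1-\alpha')$-quantile of any such sum is at most
$$
\mu+(z+\eta)\varsigma+C_\eta v_* .\tag{A2}
$$
Indeed, take $\alpha'\in(\Phi(-z-\eta),\alpha)$. The limit theorem gives (A2) when $v_*/\varsigma$ is below a small constant, and Chebyshev's inequality gives it otherwise.

The pool contains $M=m'+|I_0|$ inliers, counting the calibration points. Let $\bar v$ and $s_v$ be the mean and standard deviation of their weights. Let $V$ be the total weight of the outliers, and $v_*$ the largest weight in the pool.

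**Lemma A1.** *Suppose that $m_1=o(m)$, $\Delta=o(N)$, and the level of the local tests tends to $\alpha$. If $s_v>0$ w.h.p. and*
$$
v_*=o_P(\sigma s_v),\qquad V+r\sigma s_v\le\{1+o_P(1)\}\,\bar v\Delta,\tag{A3}
$$
*then (2) holds.*

*Proof.* Consider any $K$ with $|K|=|I_0|+\delta$ and $\delta\ge(1+\varepsilon)\Delta$. Let $\Omega$ be the total weight of the test points outside $K$, and put $\Gamma=\bar v\delta+\Omega$. All $o_P(1)$ terms below are uniform in $K$. By (A3), with $\varepsilon'=\varepsilon/(2+2\varepsilon)$, we have w.h.p.
$$
V+r\sigma s_v\le(1-\varepsilon')\Gamma,\qquad\sigma s_v\frac\delta N\le C\Gamma\frac\Delta N=o(1)\Gamma .\tag{A4}
$$

The population defining $c_K$ has $M+\delta$ points and total weight $M\bar v+V-\Omega$. Its permutation mean is therefore
$$
\mu_K=m'\bar v-\frac{m'}{M+\delta}(\Gamma-V).
$$
Its sum of squares about $\bar v$ is at most
$$
M(s_v^2+\bar v^2)+v_*V-2\bar v(M\bar v-\Omega)+(M+\delta)\bar v^2\le Ms_v^2+3v_*\Gamma .
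$$
Hence the permutation variance satisfies
$$
\varsigma_K^2\le\frac{m'|K|\,(Ms_v^2+3v_*\Gamma)}{(M+\delta)(M+\delta-1)} .
$$
Since $\sqrt{|K|M/m'}\le\sigma\{1+o_P(1)+C\delta/N\}$, conditions (A3) and (A4) give
$$
\frac{M+\delta}{m'}\varsigma_K\le\{1+o(1)\}\sqrt{\frac{|K|M}{m'}}\Big(s_v+\frac{3v_*\Gamma}{2Ms_v}\Big)\le\sigma s_v+o_P(1)\Gamma .
$$

Apply (A2) with $\eta=r\varepsilon'/2$. Using (A4), we obtain
$$
\frac{M+\delta}{m'}(c_K-m'\bar v)\le(z-r)\sigma s_v-\Big\{\frac{\varepsilon'}2-o_P(1)\Big\}\Gamma .
$$
By the second part of (A4), the right side is w.h.p. at most $(z-r)\sigma s_v(M+\delta)/M$. Thus, w.h.p., every such $K$ satisfies
$$
c_K\le m'\bar v+(z-r)\sigma s_vm'/M .
$$

Now condition on the reference, on $I_0$, on the outlier scores and on the unordered pooled inlier scores. This fixes the weight function. Then $T$ is the sum of a simple random sample of inlier weights, with mean $m'\bar v$ and standard deviation $\{1+o_P(1)\}\sigma s_vm'/M$. It is asymptotically normal by (A3). So all these sets $K$ are rejected with probability at least $\Phi(r-z)-o(1)$, and (A1) gives (2). ∎

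The next lemma lets us verify (A3) in a simpler model. Put $M_0=m'+n_0$. In the *i.i.d. model*, the $N'$ pooled scores are independent with density
$$
q=(M_0+\gamma)/N' .
$$
Given the scores, point $i$ is independently an outlier with probability $\gamma(U_i)/\{M_0+\gamma(U_i)\}$. The reference is independent of the pool.

**Lemma A2.** *If $m_1=o(m)$, the joint law of the reference and the unordered pool, marked with its outlier labels, has a uniformly bounded density with respect to its law in the i.i.d. model.*

*Proof.* The two laws agree given the number of outliers. Let $(Z_1,Z_2,Z_3)$ be multinomial with $N'$ trials and means $(m',n_0,n\theta)$. The number of outliers has the law of $Z_3$ in the i.i.d. model, and the law of $Z_3$ given $Z_1=m'$ in the true model. The density at $k\le n$ is
$$
\mathbb P[Z_1=m'\mid Z_3=k]\,/\,\mathbb P[Z_1=m'] .
$$
The numerator is an atom of a binomial law with variance of order $N$, so it is $O(N^{-1/2})$. The denominator is at least $cN^{-1/2}$ by Stirling's formula. ∎

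## A2 Proofs

### A2.1 Proposition 1

Under the conditioning at the end of the proof of Lemma A1, the test of $K=I_0$ is a permutation test of level $\alpha$. When $I_0$ is not rejected, $d(S)\le|S\setminus I_0|$ for all $S$. For the last claim, increasing a weight in $K$ leaves $T$ unchanged and cannot decrease $c_K$. ∎

### A2.2 Theorem 1

Write $f=\gamma\wedge\tau$. Since $\tau\Delta\ge\operatorname{Var}f\asymp N$ and $\Delta\le\tau=o(N)$, we have $\Delta\to\infty$ and $\Delta=o(N)$.

**Part (i).** Mark each outlier $j$ independently with probability $f(Y_j)/\gamma(Y_j)$. Let $D$ be the marked set, and relabel its points as inliers. Define
$$
E=\{d(S)>|(I_1\setminus D)\cap S|\text{ for some }S\}.
$$
Outside $E$, we have $L(S)\ge|D\cap S|$ for all $S$. Also $|D|\sim\operatorname{Bin}(n,\Delta/n)$, so $|D|/\Delta\to1$ in probability. It remains to bound the probability of $E$.

Let $P$ be the law of the scores and the new labels. Put
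$$
n_*=n_0+\Delta,\qquad\psi=(f-\Delta)/n_*,\qquad\kappa=n_*/(m+n_*).
$$
Under $P$, a test point is labeled an inlier with probability $n_*/n$, and it then has density $1+\psi$. Define $Q$ by giving both these points and the calibration points the density $1+\kappa\psi$, leaving everything else unchanged. Validity, applied conditionally on the labels, gives $Q(E)\le\alpha$.

We have
$$
\log\frac{dP}{dQ}=-\sum_{i=1}^m\log\{1+\kappa\psi(X_i)\}+\sum_{j\notin I_1\setminus D}\log\frac{1+\psi(Y_j)}{1+\kappa\psi(Y_j)} .
$$
This is a sum of $N$ independent terms that are uniformly $o(1)$, because $\|\psi\|_\infty\to0$. By Taylor expansion and $\int\psi=0$, its variance under $P$ and twice its mean are both asymptotic to
$$
\{m\kappa^2+n_*(1-\kappa)^2\}\int\psi^2=\frac{m\operatorname{Var}f}{n_*(m+n_*)}\to r^2 .
$$
It therefore converges in law to $N(r^2/2,r^2)$. Taking $c=e^{rz-r^2/2}$ in the Neyman–Pearson inequality gives
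$$
P(E)\le c\,Q(E)+\mathbb E_P\Big(1-c\frac{dQ}{dP}\Big)_+\le\Phi(r-z)+o(1).
$$

**Part (ii).** We check (A3) for $v=\tau-f$. Note that $\int v\ge\operatorname{Var}f/\tau\to\infty$, whereas $\bar v$ has variance $O(1)$. Hence $\bar v=\int v+O_P(1)$ and $\bar v/\int v\to1$ in probability.

The inlier average of $(v-\int v)^2$ has variance $O(\tau^2)=o(\sigma^4)$. So $s_v=\{1+o_P(1)\}r\sigma$, and $v_*\le\tau=o_P(\sigma s_v)$.

Finally,
$$
\mathbb EV=\int\gamma v=\int f(\tau-f)=\Delta\int v-\operatorname{Var}f .
$$
In particular $\Delta\int v\ge\operatorname{Var}f$, which is of larger order than $\tau$. Thus $\operatorname{Var}V\le\tau\,\mathbb EV=o\{(\Delta\int v)^2\}$. This gives the second part of (A3), and Lemma A1 applies. ∎

### A2.3 Theorem 2

Condition (1) holds with $\tau=n\theta t$, since $n\theta/\sigma\to h\sqrt{\lambda(1-\lambda)}$. The likelihood ratio against $\theta=0$ has bounded second moment $(1+\theta^2\operatorname{Var}g)^n$, so (3) also holds under the alternative.

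Put $e_i=|v_i-\{t-g(U_i)\}_+|\le t$. We have $\max_i|R_i/(N+1)-U_i|=o_P(1)$, and $g$ is uniformly continuous. Together with (3), this gives $N^{-1}\sum_ie_i=o_P(1)$. By Lemma A2 and Markov's inequality given the pool,
$$
\sum_{i\text{ outlier}}e_i=O_P\Big(\theta\sum_ie_i\Big)=o_P(n\theta).
$$
Compare with the oracle weights divided by $n\theta$, whose mean and standard deviation have positive limits. The quantities $\bar v$ and $s_v$ change by $o_P(1)$, and $V$ changes by $o_P(\Delta)$. Since $\sigma\asymp\Delta$ and $v_*\le t$, condition (A3) still holds. ∎

### A2.4 Theorem 3

By Lemmas A1 and A2, it suffices to verify (A3) in the i.i.d. model. Note that $\ell=h^{o(1)}$ and $h\le\sqrt N$. Let $q_0=M_0/N'$, so that $q=q_0+(n\theta/N')g$.

**Step 1: the histogram heights.** Write $\hat U_i=\hat F(U_i)$ and $\tilde B=\{u:\hat F(u)\in B\}$. Let $\bar q(B)$ be the average of $q$ over $B$. We claim that w.h.p., at all levels $j$ and for all their cells,
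$$
\sup_u|\hat F(u)-u|\le\frac\ell{\sqrt N},\qquad|H_B-\bar q(\tilde B)|\le\frac{\nu_j}{2j}.\tag{A5}
$$
The first bound follows from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

For the second, $\tilde B$ is a union of consecutive reference spacings, whose number is within one of $(m_1+1)|B|$. Its length is distributed as a uniform order statistic. Given the reference, its pooled count is binomial, and $q$ is bounded. Two applications of Bernstein's inequality give
$$
|H_B-\bar q(\tilde B)|\le C\sqrt{x/(m_1|B|)}
$$
with probability at least $1-4e^{-x}$, for $1\le x\le m_1|B|$. Take $x=2j+\ell$, which is allowed because $m_1|B|\ge N^{1/2-o(1)}$. The bound is then at most $Cj\ell2^{j/2}/\sqrt N=o(\nu_j/j)$. There are at most $j2^j$ cells at level $j$, so the total failure probability is $O(e^{-\ell})$.

We work on the event (A5) from now on. It implies $b\ge q_0$.

**Step 2: case (b).** Let $A=[0,1]\setminus\operatorname{supp}G$. For large $N$, cells at level $j_0$ have width between $2\ell^{-2}$ and $\ell^{-1}$. Each such cell with $\tilde B\subseteq A$ has $H_B\le q_0+\nu_{j_0}$ and is low. Since $A$ is relatively open, every fixed compact subset of $A$ is eventually mapped into $\hat A$ by $\hat F$. In particular $\hat A\ne\emptyset$ and $b\le q_0+2\nu_{j_0}$.

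Every low cell therefore has $\bar q(\tilde B)\le q_0+4\nu_{j_0}$, which gives
$$
G(\tilde B)\le C\nu_{j_0}/\theta=h^{-1+o(1)} .
$$
If $u\in\operatorname{supp}G$, then $\hat F$ maps the $\ell^{-2}$-neighborhood of $u$ into the cell containing $\hat F(u)$ and its neighbors. One of these cells has $G(\tilde B)\ge h^{-1/2}/3$, so it is not low. Thus $\hat F(u)\notin\hat A$.

It follows that $V=0$, $\bar v\to a$ and $s_v^2\to a(1-a)$ in probability. Because $n\theta/\sigma\to\infty$, we have $(\gamma\wedge c\sigma)/(c\sigma)\to1_{A^c}$ almost everywhere for each $c>0$. Hence (1) holds exactly when $\tau\sim r\sigma/\sqrt{a(1-a)}$, and then $\Delta\sim r\sigma\sqrt{(1-a)/a}$. This verifies (A3).

These weights do not depend on $r$, so (2) holds for every $r>0$. Combining it with Theorem 1(i) gives (4).

**Step 3: the oracle level in case (a).** Here $s>1$, so $g$ is uniformly Lipschitz. For small fixed $t_0$, we have $|\{g\le t_0/2\}|\ge ct_0$ and $|\{g>t_0\}|\ge1/2$. So $\operatorname{sd}(g\wedge t_0)$ is bounded away from zero, whereas $\sigma/(n\theta)\to0$. By continuity and monotonicity in $\tau$, a level satisfying (1) exists, and any such level is $o(n\theta)$.

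Thus $|\{\gamma\le2\tau\}|\to0$, and
$$
\Delta\sim\tau,\qquad\int(\tau-\gamma)_+^2\sim r^2\sigma^2,\qquad\tau\ge c\,n\theta\,h^{-2\beta/(2\beta+1)} .\tag{A6}
$$
The second relation uses Cauchy–Schwarz to discard the squared mean. The third follows from $\int(\tau-\gamma)_+^2\le C_0\tau^2\{\tau/(n\theta)\}^{1/\beta}$.

**Step 4: estimating $\gamma$.** The endpoints of $\tilde B$ are within $\ell/\sqrt N$ of those of $B$. The Lipschitz property and (A5) give $|H_B-\bar q(B)|\le\nu_j/j$.

Consider a cell whose closure contains a zero of $g$, at a level with $2^j\asymp h^{1/2}$. It shows that $b\le q_0+\theta h^{-1/2+o(1)}$, so $\hat M\sim M_0$ and $\hat\sigma\sim\sigma$. By the level-set condition, $g$ has average at least $c\ell^{-2\beta}=h^{-o(1)}$ on every cell at level $j_0$. Since $\nu_{j_0}=\theta h^{-1+o(1)}$, no cell is low, and Algorithm 2 reaches its steps 4 and 5.

Once $p_j\ge\lceil s\rceil$, comparison with a Taylor polynomial on each block gives
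$$
\|\hat q_j-q\|_\infty\le\nu_j+Cj\theta2^{-js}.
$$
Let $j_*$ be the first level with $2^{j_*}\ge h^{2/(2s+1)}$. It tends to infinity, and it is available because $s>1$. For $j\ge j_*$, the last bound is at most $2\nu_j$. The selected level is therefore at most $j_*$, and $\|\hat q-q\|_\infty\le6\nu_{j_*}$. As $\inf q=q_0$, (A5) yields
$$
\max_i|\hat\gamma_i-\gamma(U_i)|\le n\theta\,h^{-2s/(2s+1)+o(1)}=o(\tau).\tag{A7}
$$
The last equality uses (A6) and $s>\beta$.

**Step 5: estimating $\tau$.** For fixed $y\in(0,2)$, the sum $\sum_i\{y\tau-\gamma(U_i)\}_+^2$ has mean $\{1+o(1)\}M_0\int(y\tau-\gamma)_+^2$. Its variance is at most $4\tau^2$ times its mean, and $\tau^2=o(M_0\sigma^2)$.

We have $(y\tau-\gamma)_+\ge y(\tau-\gamma)_+$ for $y>1$, and the reverse inequality for $y<1$. By (A6) and Chebyshev's inequality, the sum divided by $r^2\sigma^2M_0$ is at least $y^2-o_P(1)$ for $y>1$, and at most $y^2+o_P(1)$ for $y<1$. With (A7), this gives $\hat\tau/\tau\to1$ in probability.

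**Step 6: verifying (A3).** W.h.p., a positive weight requires $\gamma(U_i)\le2\tau$. There are $o_P(N)$ such points, and each is an outlier with conditional probability at most $2\tau/M_0=o(1)$. By Markov's inequality, the outliers contribute an $o_P(1)$ fraction of both $\sum_iv_i$ and $\sum_iv_i^2$. By Cauchy–Schwarz, $\bar v^2$ is negligible relative to $\sum_iv_i^2/M_0$. Therefore
$$
\bar v=\{1+o_P(1)\}\frac{\sum_iv_i}{M_0},\qquad s_v^2=\{1+o_P(1)\}\frac{\sum_iv_i^2}{M_0}=\{1+o_P(1)\}r^2\sigma^2 .
$$
In particular $v_*\le\hat\tau=o_P(\sigma s_v)$, and $\bar v\ge s_v^2/v_*\to\infty$ in probability.

Since $\hat\gamma_iv_i=\hat\tau v_i-v_i^2$, (A7) bounds the conditional mean of $V$, given the reference and the pool, by
$$
\frac{\sum_i\gamma(U_i)v_i}{M_0}\le\{\hat\tau+o(\tau)\}\frac{\sum_iv_i}{M_0}-\frac{\sum_iv_i^2}{M_0}=\tau\bar v-r\sigma s_v+o_P(\tau\bar v).
$$
The conditional variance is at most $v_*$ times the mean, so it is $O_P(\tau^2\bar v)=o_P(\tau^2\bar v^2)$. As $\Delta\sim\tau$, this proves (A3). ∎

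### A2.5 Corollary 1

Validity follows from a union bound at $K=I_0$. By Lemma A1 and the preceding proof, with probability at least $\Phi(r-z)-o(1)$ every unrejected $K$ has $|K|\le|I_0|+(1+\varepsilon/2)\Delta$.

The DKW inequality, applied to each sample under the null, bounds $|K|$ times the Kolmogorov–Smirnov critical value by $C\sqrt{N\ell}$. Applying it also to the observed calibration and inlier scores gives
$$
|K\cap S_B|-|I_0\cap S_B|\le(|K|-|I_0|)\,|B|+O_P(\sqrt{N\ell}),
$$
uniformly over intervals $B$ and unrejected $K$. By (A6), $\Delta\ge c\sqrt N\,h^{1/(2\beta+1)}$, so the remainder is $o_P(\Delta)$. The first claim follows from (A1).

For the converse, use $D$ and $E$ from Section A2.2. The scores in $D$ are independent with density $f/\Delta$, which tends to one in $L^1$. The DKW inequality gives $|D\cap S_B|=|B|\Delta+o_P(\Delta)$ uniformly over intervals. Outside $E$ we have $L(S_B)\ge|D\cap S_B|$, and $P(E)\le\Phi(r-z)+o(1)$. ∎

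### A2.6 Theorem 4

Both parts use the standard second-moment method. Suppose that $\gamma_k=\gamma_0+f_k$ for $k=1,\dots,k_0$, where $\gamma_0,f_k\ge0$. Assume that the $f_k$ have a common integral, pairwise nonpositive covariances, and $\operatorname{Var}f_k\le c_0n_0$.

Relabel the component $f_k$ as in Section A2.2, and let $P_k$ be the resulting law. Let $Q$ be the law obtained by replacing $f_k$ with the constant $\int f_k$. It does not depend on $k$, and $Q(E)\le\alpha$ by validity. With $n_*=n_0+\int f_k$,
$$
\mathbb E_Q\Big[\frac{dP_k}{dQ}\frac{dP_l}{dQ}\Big]=\Big\{1+\frac{\operatorname{Cov}(f_k,f_l)}{nn_*}\Big\}^n .
$$
This is at most one for $k\ne l$, and at most $e^{c_0}$ for $k=l$. The average likelihood ratio thus has variance at most $e^{c_0}/k_0$, and Cauchy–Schwarz gives
$$
\min_kP_k(E)\le\alpha+(e^{c_0}/k_0)^{1/2}.\tag{A8}
$$

**Part (i).** Choose $\chi:\mathbb R\to[0,1]$ supported in $[-1/2,1/2]$, smooth and less than one away from zero, with $1-\chi(x)=|x|^\beta$ near zero. Put $w=h^{-2/(2\beta+1)}$ and $\chi_k(u)=\chi(k_0u/w-k+1/2)$. These functions are supported on nonoverlapping subintervals of $[0,w]$. Define
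$$
g_k(u)=\frac{(u-w)_+^\beta+\zeta w^\beta\{1-\chi_k(u)\}}{Z},\qquad\zeta=\frac{2r\sigma\sqrt{Nk_0}}{(\beta+1)\,n\|\chi\|_2},
$$
where $Z\to1/(\beta+1)$ is the common normalizing constant.

For fixed $k_0$, $\zeta$ is bounded away from zero and infinity. Each $g_k$ has minimum zero and, by scaling, a bounded $C^\beta$ norm. The set $\{g_k\le t\}$ has measure at most $Cw(t/w^\beta)^{1/\beta}=Ct^{1/\beta}$ in $[0,w]$, and at most $(Zt)^{1/\beta}$ in $[w,1]$. Thus $g_k\in\mathcal G(\beta,\beta,C_0)$ for some $C_0$ depending on $k_0$.

Let $y=n\theta\zeta w^\beta/Z$ and $f_k=y(1-\chi_k)$. Then $y\to\infty$, $y=o(N)$ and $\operatorname{sd}f_k\sim2r\sigma$. So (A8) holds for large $N$ with $c_0=5r^2/(1-\lambda)$, which does not depend on $k_0$.

Let $c\in(0,1)$ solve $\|(\chi-c)_+\|_2=\|\chi\|_2/2$. For every $c'\in(0,1)$,
$$
\gamma_k\wedge(1-c')y=(1-c')y-y(\chi_k-c')_+ .
$$
Hence (1) holds exactly when $\tau\sim(1-c)y$, and $\Delta\le\tau$. On the other hand, outside $E$ we have $L\ge|D|=\{1+o_P(1)\}y$. Choose $\varepsilon$ with $(1+\varepsilon)(1-c)<1$ and $k_0$ with $e^{c_0}/k_0\le\eta^2$. Taking $g_N$ to be a minimizer in (A8) completes the proof.

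**Part (ii).** Take $\gamma_0=0$ and $f_k=n\theta g_k$. These functions are uncorrelated, and $\operatorname{Var}f_k/n_0\to\lambda h^2/2$. All outliers are relabeled, so $\{d([n])>0\}\subseteq E$. Apply (A8). ∎

### A2.7 Proposition 2

Let $T_K$ count the pairs $(i,j)$ with $j\in K$ and $X_i<Y_j$.

**Part (i).** The statistic $(T_{[n]}-mn/2)/\sqrt{mnN/12}$ converges in law to $N(h\sqrt{\lambda(1-\lambda)/3},1)$. This is the case $g(u)=2u$ of Shiraishi (1985, Theorem 1).

Let $K$ omit the $k=\lfloor n\theta/3\rfloor$ largest test scores. Each of these exceeds $m\{1-o_P(1)\}$ calibration scores, so the centered statistic decreases by $km\{1/2+o_P(1)\}$. After standardization, this decrease tends to $h\sqrt{\lambda(1-\lambda)/3}$. Hence $K$ is rejected with probability tending to $\alpha$. Its rejection is necessary for $d([n])>k$.

**Part (ii).** The test scores have distribution function $H(u)=(1-\theta)u+\theta u^2$. Let $H(x_0)=1-\theta$. Then $H(u)/H(x_0)>u$ on $(0,x_0]$, so $\mathbb E[Y\mid Y\le x_0]<1/2$. By continuity, $\mathbb E[Y\mid Y\le x]<1/2$ for some $x>x_0$.

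For $K=\{j:Y_j\le x\}$, the ratio $T_K/(m|K|)$ converges in probability to this conditional mean, while its critical value tends to $1/2$. So $K$ is not rejected w.h.p. By (A1),
$$
L\ge n\{H(x)-H(x_0)-o_P(1)\},
$$
which proves the claim. ∎
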